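# The limits of convex relaxation for regular absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex relaxations of the absolute value equation (AVE) $Ax-b=|x|$ when $[A-I,A+I]$ is regular, so that the solution is unique. The sum-of-squares relaxation of degree two shrinks to the solution if $\rho(|A^{-1}|)<1$ or $\sigma_{\min}(A)>1$, and degree $n+2$ always suffices. We prove that linear degree is necessary: for some $c>0$ and infinitely many $n$, there is a regular AVE whose relaxation of degree $cn$ contains a point with every sign wrong. On a second family, no convex objective function of $x$ chosen independently of $b$ singles out the solution from this relaxation for all $b$. We also prove that it is NP-hard to distinguish a regular AVE from an AVE with a second solution. Moreover, unless P = NP, no polynomial time rule that is valid for all AVEs can fix even one sign in every regular AVE.

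**Keywords** Absolute value equation · Linear complementarity problem · P-matrix · Convex relaxation · Sum-of-squares hierarchy

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$, the absolute value equation asks for $x\in\mathbb R^n$ with

$$Ax-b=|x|. \tag{AVE}$$

It has a unique solution for every $b$ exactly when the interval matrix $[A-I,A+I]$ is regular [24]. In this case we call (AVE) regular and write $x^\star$ for its solution. Regular AVEs correspond to linear complementarity problems with P-matrices, and their polynomial solvability is open [9]. The known interior point bounds depend on a condition measure of the matrix; see [13].

A classical approach is to optimize over the polyhedron $S=\{x: Ax-b\ge|x|\}$. Mangasarian [15] minimizes the concave function

$$f(x)=e^T(Ax-b-|x|) \tag{1}$$

on $S$. Zamani and Hladík [25] proved that, for a regular AVE, every local minimizer is the solution. They also gave classes in which a linear objective suffices, in the tradition of [3,14]. If $\sigma_{\min}(A)>1$, a convex quadratic program suffices [16]. It is therefore natural to ask whether a tighter convex relaxation, perhaps with a suitable convex objective, solves all regular AVEs. Hierarchies of such relaxations are available [10,12,20].

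We answer this question in the negative for the sum-of-squares hierarchy below linear degree. Degree two already handles every polynomially solvable class discussed in [25]. For general regular AVEs the worst-case degree is of order $n$ (Theorem 1). A convex objective that depends only on $x$ and $A$ does not help (Theorem 2). Beyond this hierarchy, we show that, unless P = NP, no polynomial time method whose deductions are valid for all AVEs determines a sign of $x^\star$ in every regular instance (Theorem 3 and Corollary 3).

To our knowledge, no lower bound on the degree was known for regular AVEs or P-matrices. The closest one concerns Nash equilibria [11]. Recognizing P-matrices is co-NP-complete [5], and so is recognizing several larger classes [22]. Deciding whether an AVE has two solutions is NP-hard [18]. Theorem 3 gives a single gap between regularity and a second solution for a prescribed $b$. The difficulty is that regularity is a condition on all $2^n$ sign patterns, feasible or not, and so it forbids the usual encoding of a binary variable by $|x_i|=1$. We encode a constraint system by a contraction instead.

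These results do not settle the complexity of finding $x^\star$. They do not cover objectives that depend on $b$ or are nonlinear in the lifted variables, nor linear programs that simulate an algorithm, as in [1].

Section 2 defines the relaxations and gives upper bounds on the degree. In Sect. 3 we construct a class of regular AVEs. The lower bounds are proved in Sect. 4, and the hardness results in Sect. 5.

**Notation** We write $e$ for the vector of ones, $I$ for the identity matrix and $\rho(\cdot)$ for the spectral radius. An interval matrix is regular if all its members are nonsingular. The problem $\mathrm{LCP}(M,q)$ asks for $z,w\ge0$ with $w=Mz+q$ and $z^Tw=0$. A P-matrix has positive principal minors. Equivalently, the inequalities $z_l(Mz)_l\le0$ for all $l$ force $z=0$ [4]. A matrix $M$ is semimonotone if $z=0$ is the only solution of $\mathrm{LCP}(M,q)$ for every $q>0$.

## 2 Convex relaxations

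We introduce variables $y$ and $s$ for the absolute values and the signs of $x$. Then (AVE) is described by

$$Ax-y-b=0,\qquad y_l^2-x_l^2=0,\qquad y_l-s_lx_l=0,\qquad s_l^2-1=0, \tag{2}$$

$$y_l\pm x_l\ge0,\qquad 1\pm s_l\ge0\qquad(l=1,\dots,n). \tag{3}$$

Consider the linear functionals $L$ on polynomials of degree at most $d$ in $(x,y,s)$ that satisfy

$$L(1)=1,\qquad L(h\psi)=0,\qquad L(g_1\cdots g_r\psi^2)\ge0. \tag{4}$$

Here $h$ is any left-hand side in (2), and $g_1,\dots,g_r$ ($r\ge0$) are any left-hand sides in (3). The polynomial $\psi$ is arbitrary, subject to the degrees of the factors adding up to at most $d$. The *relaxation of degree $d$* is the set $S_d(A,b)$ of all vectors $L(x)$.

This set is convex and contains every solution. We have $S=S_1\supseteq S_2\supseteq\cdots$, and $S_d(A,\lambda b)=\lambda S_d(A,b)$ for $\lambda>0$. For fixed $d$, the set $S_d$ is described by a semidefinite program of polynomial size. Conditions (4) include both the reformulation-linearization and the Lasserre conditions of degree $d$ for (2)–(3).

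The proof of the next proposition uses the Gaussian averaging argument of Marcinkiewicz and Zygmund [17].

**Proposition 1** *Let $\|RA^{-1}R^{-1}\|_p<1$ for some positive diagonal matrix $R$ and some $1\le p<\infty$. Then (AVE) is regular and $S_2(A,b)=\{x^\star\}$.*

*Proof* Regularity is immediate, since $|Au|\le|u|$ gives $\|RAu\|_p\le\|Ru\|_p$ and hence $u=0$. Let $L$ satisfy (4) with $d=2$, and put $u=x-x^\star$ and $u'=y-|x^\star|$. Then

$$L(u_l^2-u_l'^2)=2L(|x_l^\star|y_l-x^\star_lx_l)\ge0 .$$

Let $(U,U')$ be a centered Gaussian vector whose covariance matrix consists of the second moments of $(u,u')$ under $L$. Then $AU=U'$ almost surely, and $\mathbb E|U_l'|^p\le\mathbb E|U_l|^p$. Therefore

$$\mathbb E\|RU\|_p^p\le\|RA^{-1}R^{-1}\|_p^p\;\mathbb E\|RU\|_p^p ,$$

so $U=0$. Finally, $L(u_l)^2\le L(u_l^2)=0$. □

The case $p=2$ covers $\sigma_{\min}(A)>1$. The case $p=1$ covers $\rho(|A^{-1}|)<1$, by the Perron–Frobenius theorem. The matrices in Propositions 4–6 and Theorem 4 of [25] all satisfy the latter condition.

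**Proposition 2** *If (AVE) is regular, then $S_{n+2}(A,b)=\{x^\star\}$.*

*Proof* For $\sigma\in\{\pm1\}^n$, put $\chi_\sigma=\prod_l(1+\sigma_ls_l)/2$ and $u=L(\chi_\sigma x)$. By (4), we have $L(\chi_\sigma)\ge0$ and $L(\chi_\sigma y_l)=\sigma_lu_l\ge|u_l|$. Hence $Au-|u|=L(\chi_\sigma)b$, and uniqueness gives $u=L(\chi_\sigma)x^\star$. Summing over $\sigma$ yields $L(x)=x^\star$. □

Our instances are easier to describe in complementarity form. Given $M$, $q$ and $\eta>0$ with $\eta\|M\|_\infty<1$, define the *associated AVE* by

$$A=(I-\eta M)^{-1}(I+\eta M),\qquad b=-2\eta(I-\eta M)^{-1}q .$$

Under the substitution $x=z-\eta w$, $y=z+\eta w$, we have

$$(I-\eta M)(Ax-y-b)=2\eta\,(Mz+q-w). \tag{5}$$

The following consequence is standard.

**Lemma 1** *The map $(z,w)\mapsto z-\eta w$ is a bijection from the solutions of $\mathrm{LCP}(M,q)$ onto those of the associated AVE. If $M$ is a P-matrix, then this AVE is regular.*

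*Proof* The equation $y=|x|$ holds if and only if $z,w\ge0$ and $z^Tw=0$, so the first claim follows from (5). Suppose that $Ax=y$ with $|y|\le|x|$. Then $w=Mz$ and $4\eta z_lw_l=y_l^2-x_l^2\le0$ for all $l$. Hence $z=w=0$, and so $x=0$. □

## 3 A class of regular AVEs

A *test system* has coordinates $1,\dots,N$ and tests $1,\dots,m$. Test $i$ consists of a *scope* $J_i$ of $k$ coordinates and a nonempty set of *words* $C_i\subseteq\{\pm1\}^{J_i}$. Coordinate $j$ lies in $\Delta_j\ge1$ scopes. A vector $\xi\in\{\pm1\}^N$ *satisfies* the system if $\xi|_{J_i}\in C_i$ for all $i$.

For $v\in\mathbb R^N$ and $a\in C_i$, put

$$\langle a,v\rangle=\frac1k\sum_{j\in J_i}a_jv_j,\qquad t_i(v)=\max_{a\in C_i}|\langle a,v\rangle| .$$

We use the norms $\|v\|^2=\sum_j\Delta_jv_j^2/(mk)$ on $\mathbb R^N$ and $\|t\|^2=\sum_it_i^2/m$ on $\mathbb R^m$. The system is *contractive* if

$$\|t(v)\|\le\tfrac1{10}\|v\|\qquad\text{for all }v\in\mathbb R^N. \tag{6}$$

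For $1\le\beta\le4$, it is *$\beta$-separated* if $\langle a,a'\rangle\le1-1/\beta$ for any two distinct words of the same test.

We now build a matrix $M_\beta$ whose rows and columns are indexed by the triples $(i,j,a)$ with $j\in J_i$ and $a\in C_i$. Fix an order on each $C_i$. For each pair $(i,j)$, the words of $C_i$ split into two ordered *chains* according to the sign of $a_j$.

Given $z$, let $\mu_{ija}$ be the sum of $z_{ija'}$ over the words $a'$ of the chain of $a$, up to and including $a$. Let $\tau_{ij}^+$ and $\tau_{ij}^-$ be the sums over the two whole chains, an empty sum being zero. Define

$$v_j(z)=\frac1{\Delta_j}\sum_{i:\,j\in J_i}(\tau^+_{ij}-\tau^-_{ij}),\qquad (M_\beta z)_{ija}=\mu_{ija}-\beta\langle a,v(z)\rangle . \tag{7}$$

Complementarity makes each chain compute a maximum, so (7) resembles a step of max-sum decoding for the codes of Tanner [21].

**Lemma 2** *If the test system is contractive and $1\le\beta\le4$, then $M_\beta$ is a P-matrix.*

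*Proof* We begin with an observation about a single chain. Let $\mu_0=0$ and $\mu_l=z_1+\dots+z_l$. The inequality $z_l(\mu_l-h_l)\le0$ says that $\mu_l$ lies between $\mu_{l-1}$ and $h_l$. By induction,

$$z_l(\mu_l-h_l)\le0\ \text{ for all } l\quad\Longrightarrow\quad\mu_l\in\operatorname{co}\{0,h_1,h_2,\dots\}\ \text{ for all } l. \tag{8}$$

Suppose that $z_{ija}(M_\beta z)_{ija}\le0$ for all triples, and write $v=v(z)$. By (8), we have $|\mu_{ija}|\le\beta t_i(v)$. Hence $|v_j|$ is at most $2\beta$ times the mean of $t_i(v)$ over the tests containing $j$. Jensen's inequality and (6) give

$$\|v\|\le2\beta\|t(v)\|\le\tfrac45\|v\| .$$

Thus $v=0$. Consequently all $\mu_{ija}$ vanish, and so $z=0$. □

A function on $\{\pm1\}^N$ is *local* if it depends only on the coordinates of one scope. It is *null* if it depends only on $\xi|_{J_i}$ for some $i$ and vanishes whenever $\xi|_{J_i}\in C_i$. We write $F\equiv G$ if every entry of $F-G$ is a linear combination of null functions.

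For $\xi\in\{\pm1\}^N$, let $z_{ija}(\xi)=1$ if $\xi|_{J_i}=a$, and $z_{ija}(\xi)=0$ otherwise. Let

$$w_{ija}(\xi)=\mu_{ija}-\beta\langle a,\xi\rangle+\beta-1\quad\text{if }\xi|_{J_i}\in C_i,\qquad w_{ija}(\xi)=0\quad\text{otherwise},$$

where $\mu$ is computed from $z(\xi)$. Both $z_{ija}$ and $w_{ija}$ depend only on $\xi|_{J_i}$.

**Lemma 3** *Let the test system be $\beta$-separated. For all $\xi$, we have $z(\xi)\ge0$, $0\le w(\xi)\le8e$ and $z(\xi)^Tw(\xi)=0$. Moreover,*

$$M_\beta z(\xi)+(\beta-1)e\equiv w(\xi). \tag{9}$$

*In particular, a satisfying vector $\xi$ gives a nonzero solution of $\mathrm{LCP}(M_\beta,(\beta-1)e)$.*

*Proof* If $\xi|_{J_i}=a$, then $\mu_{ija}=1$ and $w_{ija}=0$. If $\xi|_{J_i}$ is another word of $C_i$, then $w_{ija}\ge0$ by separation. In all cases $w_{ija}\le2\beta\le8$.

For $j\in J_i$, the function $\sum_{a\in C_i}a_jz_{ija}(\xi)-\xi_j$ is null. Hence $v(z(\xi))\equiv\xi$. The function $\mu_{ija}-\beta\langle a,\xi\rangle+\beta-1-w_{ija}(\xi)$ is null as well, and (9) follows. □

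## 4 Lower bounds on the degree

We need a contractive system that looks satisfiable to polynomials of low degree. Let $Q=2^\nu$ and $k=Q-1$. The Hadamard code has its positions indexed by the nonzero $\ell\in\mathbb F_2^\nu$, and it consists of the $Q$ words $((-1)^{u^T\ell})_\ell$ with $u\in\mathbb F_2^\nu$. It is a group under entrywise multiplication, and distinct words satisfy $\langle a,a'\rangle=-1/k$. A single position, as well as the product of two distinct positions, takes each sign on half of the words.

**Lemma 4** *There are constants $k=Q-1$, $\Delta$ and $\alpha>0$ such that, for every sufficiently large multiple $m$ of $\Delta$, there is a contractive system of $m$ tests with the following properties.*

(a) *Each $C_i$ arises from the Hadamard code by changing the signs of some positions.*

(b) *The scopes of any $r\le\alpha m$ tests cover at least $(k-\frac54)r$ coordinates.*

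*Proof* Put $\varepsilon=1/3200$. Choose $Q$ so large that $2Q\exp(-k\varepsilon^2/2)\le\varepsilon^2$, and put $\Delta=k/\varepsilon^4$ and $N=\varepsilon^4m$. Take a uniformly random bipartite graph between $m$ tests of degree $k$ and $N$ coordinates of degree $\Delta$.

By [2], with probability tending to one, the second largest adjacency eigenvalue of this graph is at most $\sqrt{k-1}+\sqrt{\Delta-1}+o(1)$. In that event, the operator that averages a vector over each scope has norm at most $2/\sqrt k\le1/20$ on vectors of mean zero.

For (b), we work in the configuration model, which gives a simple graph with probability bounded away from zero. Fix $r\le m/(2\Delta)$ tests and expose their $kr$ edges one at a time. Each edge hits a previously seen coordinate with conditional probability at most $2\Delta r/m$. Hence more than $5r/4$ repetitions occur with probability at most $2^{kr}(2\Delta r/m)^{5r/4}$. By the union bound, (b) fails with probability at most

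$$\sum_{1\le r\le\alpha m}\Big(3\cdot2^k(2\Delta)^{5/4}(r/m)^{1/4}\Big)^r .$$

Choose $\alpha\le1/(2\Delta)$ so that every base is at most $1/2$. Then the sum tends to zero. We fix a graph that has both properties.

Next, choose the signs in (a) independently and uniformly. For fixed $\xi\in\{\pm1\}^N$, the variables $t_i(\xi)\in[0,1]$ are independent. Hoeffding's inequality gives $\Pr(t_i(\xi)>\varepsilon)\le\varepsilon^2$, so $\mathbb E\,t_i(\xi)^2\le2\varepsilon^2$. A second application gives

$$\Pr(\|t(\xi)\|>2\varepsilon)\le\exp(-8\varepsilon^4m)=\exp(-8N).$$

Thus the signs can be fixed so that $\|t(\xi)\|\le2\varepsilon$ for all $2^N$ vectors $\xi$.

It remains to verify (6). Note that $v\mapsto\|t(v)\|$ is a seminorm. Let $\|v\|=1$ and write $v=v'+v''$, where $v'$ keeps the entries of absolute value greater than $40$. By convexity, $\|t(v'')\|\le40\cdot2\varepsilon=1/40$.

The entries of $|v'|$ have mean at most $1/40$, and $t_i(v')$ is at most the average of $|v'|$ over $J_i$. The spectral bound therefore gives $\|t(v')\|\le1/40+1/20$. Altogether, $\|t(v)\|\le1/10$. □

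For the rest of this section, fix such a system with $m$ large, and put $D=\lfloor\alpha m/8\rfloor$. The system is $\beta$-separated for every $\beta\in[1,4]$, and $M_\beta$ has order $mkQ$. The degree of a function on $\{\pm1\}^N$ is the degree of its multilinear representation.

The next lemma is the construction of Grigoriev [7] and Schoenebeck [19], extended to linear codes by Tulsiani [23]. We include the proof.

**Lemma 5** *There is a linear functional $\mathcal E$ on the functions of degree at most $D$ such that*

(a) *$\mathcal E(1)=1$ and $\mathcal E(\xi_j)=0$ for all $j$;*

(b) *$\mathcal E(\psi^2)\ge0$ whenever $\deg\psi\le D/2$;*

(c) *$\mathcal E(h\psi)=0$ whenever $h$ is null and $\deg\psi\le D-2k$.*

*Proof* Write $\xi^U=\prod_{j\in U}\xi_j$. Call $U\subseteq J_i$ a *check* of test $i$ if $\xi^U$ is constant on $C_i$, and call this constant its sign. Nonempty checks have at least three elements.

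A *combination* selects one check $U_i$ of every test. Its size is the number of nonempty $U_i$, its boundary is their symmetric difference, and its sign is the product of their signs. Combinations are added by taking symmetric differences test by test. Under addition, boundaries add and signs multiply.

Consider a combination of size $r\le\alpha m$ and the $r$ scopes involved. A coordinate lying in $l\ge2$ of these scopes accounts for $l\le2(l-1)$ incidences. By Lemma 4(b), the numbers $l-1$ sum to at most $\lfloor5r/4\rfloor$. Hence the boundary has at least

$$3r-2\lfloor 5r/4\rfloor\ge r/2 \tag{10}$$

elements. For $r\ge1$ it has at least two elements. Indeed, this is clear for $r=1$, and it follows from (10) for $r\ge2$.

Call a set $U$ with $|U|\le D$ *represented* if it is the boundary of a combination of size at most $\alpha m/2$. By (10), that combination is unique and has size at most $2D\le\alpha m/4$. Define $\mathcal E(\xi^U)$ to be its sign, and put $\mathcal E(\xi^U)=0$ if $U$ is not represented. Then (a) holds.

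Suppose that $U$, $V$ and $U\triangle V$ have at most $D$ elements and that $U$ is represented. Adding combinations shows that $V$ is represented if and only if $U\triangle V$ is, and

$$\mathcal E(\xi^{U\triangle V})=\mathcal E(\xi^U)\,\mathcal E(\xi^V). \tag{11}$$

On sets of at most $D/2$ elements, "$U\triangle V$ is represented" is therefore an equivalence relation. In the class of $U_0$, we have $\mathcal E(\xi^U\xi^V)=\mathcal E(\xi^{U\triangle U_0})\mathcal E(\xi^{V\triangle U_0})$. Thus the moment matrix is block diagonal with positive semidefinite blocks, which proves (b).

Since $C_i$ is a coset of a subgroup, its indicator $1_{C_i}$ is the average of $\operatorname{sign}(U)\xi^U$ over the checks of test $i$. By (11), $\mathcal E(1_{C_i}\psi)=\mathcal E(\psi)$ for $\deg\psi\le D-k$. If $h$ is null for test $i$, then $1_{C_i}h=0$, and (c) follows. □

For $a\in C_i$, we have $z_{ija}(\xi)\equiv(1+k\langle a,\xi\rangle)/Q$. Hence

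$$\mathcal E(z(\xi))=e/Q. \tag{12}$$

**Lemma 6** *Let $Z(\xi),W(\xi)$ be nonnegative vector functions with $Z(\xi)^TW(\xi)=0$ for all $\xi$ and $MZ+q\equiv W$. Suppose that each pair $(Z_l,W_l)$ depends on a single scope. Then the AVE associated with $(M,q)$ satisfies*

$$\mathcal E(Z-\eta W)\in S_d(A,b)\qquad\text{for all }1\le d\le D/(2k).$$

*Proof* Put $x(\xi)=Z-\eta W$ and $y(\xi)=Z+\eta W$. Put $s_l(\xi)=1$ if $Z_l>0$, and $s_l(\xi)=-1$ otherwise. All entries of these functions are local, so they have degree at most $k$. Define $L(\psi)=\mathcal E\big(\psi(x(\xi),y(\xi),s(\xi))\big)$.

The last three equations in (2) hold for every $\xi$. By (5), we have $Ax(\xi)-y(\xi)-b\equiv0$. Since $k(d-1)\le D-2k$, Lemma 5(c) gives the equations in (4).

Each $g$ in (3) becomes a nonnegative local function, and its square root is again local. Hence $g_1\cdots g_r\psi^2$ becomes the square of a function of degree at most $kd\le D/2$. Lemma 5(b) gives the inequalities in (4). □

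We are ready for the main result. By Proposition 2, it is optimal up to the value of $c$, which we have not tried to make reasonable.

**Theorem 1** *There is $c>0$ such that, for infinitely many $n$, there is a regular AVE of order $n$ with rational data of polynomial size and with the following property. Its solution is $x^\star=-e$, while $S_d(A,b)$ contains a vector with all entries positive for every $d\le cn$.*

*Proof* Take the AVE associated with $M=M_4$ and $q=3e$, where $\eta$ is a sufficiently small rational constant with $\eta<1/(8Q)$. It is regular by Lemmas 1 and 2. Its solution is $-3\eta e$, which corresponds to $z=0$.

By Lemmas 3 and 6, the relaxation $S_d(A,b)$ contains $\mathcal E(z(\xi)-\eta w(\xi))$ for $d\le D/(2k)$. Each $8-w_{ija}$ is a nonnegative local function, so $\mathcal E(w(\xi))\le8e$. Together with (12), this shows that the vector is positive.

Finally, $n=mkQ$, so $D/(2k)\ge cn$ for a constant $c>0$. Dividing $b$ by $3\eta$ completes the proof. □

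These instances are easy for other methods. For any $q$ and fixed $v$, the conditions of $\mathrm{LCP}(M_4,q)$ determine $z$ chain by chain, through $\mu_l=\max\{\mu_{l-1},\,4\langle a_l,v\rangle-q_l\}$. By the estimate in Lemma 2, the resulting map $v\mapsto v(z)$ is a contraction with factor $4/5$.

A relaxation with extra points may still be useful if an objective function selects the right one, as in [14,25]. The next theorem rules this out for convex objectives chosen from $A$. All indices $\kappa$ are taken modulo $3$.

**Theorem 2** *There is $c>0$ such that, for infinitely many $n$, there are a rational matrix $A$ with $[A-I,A+I]$ regular and distinct points $x^1,x^2,x^3\in\mathbb R^n$ with the following property. For $b^\kappa=Ax^\kappa-|x^\kappa|$,*

$$\tfrac12(x^\kappa+x^{\kappa-1})\in S_d(A,b^\kappa)\qquad(\kappa=1,2,3;\ d\le cn).$$

*Proof* We use $\beta=1$. Every chain has $Q/2$ words, so $v(e)=0$. Hence $\pi=M_1e$ is the vector whose entry $\pi_{ija}\in\{1,\dots,Q/2\}$ is the position of $a$ in its chain. Put $H=\operatorname{diag}(\pi)^{-1}M_1$, so that $He=e$.

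For a vector $z$ with three blocks $z^{[1]},z^{[2]},z^{[3]}$, let $\bar z_\kappa$ be the mean of the entries of $z^{[\kappa]}$. Define $M$ by

$$(Mz)^{[\kappa]}=Hz^{[\kappa]}+\bar z_{\kappa-1}e .$$

First, we show that $M$ is a P-matrix. Suppose that $z_l(Mz)_l\le0$ for all $l$. Fix $\kappa$, and put $\theta=-\bar z_{\kappa-1}$ and $v=v(z^{[\kappa]})$. We apply (8) in block $\kappa$ with $h_{ija}=\langle a,v\rangle+\theta\pi_{ija}$. It shows that each chain sum has the form

$$\tau_{ij}^\pm=\tfrac Q2\,\theta\,\omega+\epsilon,\qquad 0\le\omega\le1,\quad|\epsilon|\le t_i(v). \tag{13}$$

As in Lemma 2, this gives $\|v\|\le\frac Q2|\theta|+2\|t(v)\|$. By (6), $\|v\|\le\frac58Q|\theta|$ and $\|t(v)\|\le Q|\theta|/16$.

Now $\bar z_\kappa$ equals $2/Q$ times the mean of the chain sums. Averaging (13) therefore yields

$$\bar z_\kappa=-\gamma_\kappa\bar z_{\kappa-1}\qquad\text{for some }\gamma_\kappa\in[-\tfrac18,\tfrac98].$$

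Thus $(1+\gamma_1\gamma_2\gamma_3)\bar z_\kappa=0$. Since $\gamma_1\gamma_2\gamma_3\ge-\frac18(\frac98)^2>-1$, all three means vanish. Lemma 2, applied to each block, then gives $z=0$.

Next, choose a rational $\eta\in(0,\frac12]$ with $\eta\|M\|_\infty<1$, and let $A$ be the associated matrix. It is regular by Lemma 1. Put $\lambda=1/(2-2\eta)\le1$. Let $e^\kappa$ be the indicator vector of block $\kappa$, so that $Me^\kappa=e^\kappa+e^{\kappa+1}$. For

$$q^\kappa=-e^{\kappa+1}+(2\lambda-1)e^{\kappa+2},$$

the solution of $\mathrm{LCP}(M,q^\kappa)$ is $z=e^{\kappa+1}$, $w=2\lambda e^{\kappa+2}$. The associated AVE has the solution $x^\kappa=e^{\kappa+1}-2\eta\lambda e^{\kappa+2}$.

Define functions $Z$ and $W$ by listing their blocks in the order $\kappa,\kappa+1,\kappa+2$:

$$Z=\big(\lambda Q\,z(\xi),\ (1-\lambda)e,\ 0\big),\qquad W=\big(\lambda Q\operatorname{diag}(\pi)^{-1}w(\xi),\ 0,\ \lambda e\big).$$

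The mean of the entries of $Qz(\xi)$ is $\frac1m\sum_i1_{C_i}\equiv1$. Together with (9), this gives $MZ+q^\kappa\equiv W$, so Lemma 6 applies.

By (12), $\mathcal E(Z^{[\kappa]})=\lambda e$, and hence $\mathcal E(W^{[\kappa]})=H(\lambda e)=\lambda e$. Therefore, for $d\le D/(2k)$, the set $S_d(A,b^\kappa)$ contains

$$\lambda(1-\eta)e^\kappa+(1-\lambda)e^{\kappa+1}-\eta\lambda e^{\kappa+2}.$$

Since $\lambda(1-\eta)=\frac12$, this point equals $\frac12(x^\kappa+x^{\kappa-1})$. The order is $n=3mkQ$, which completes the proof. □

**Corollary 1** *Let $A$ be as in Theorem 2 and $d\le cn$. For every quasiconvex function $\varphi:\mathbb R^n\to\mathbb R$, there is $b$ such that $x^\star$ is not the unique minimizer of $\varphi$ on $S_d(A,b)$. If $\varphi$ is strictly convex, then $b$ can be chosen so that $x^\star$ is not a minimizer at all.*

*Proof* Choose $\kappa$ with $\varphi(x^\kappa)$ largest, and take $b=b^\kappa$. At the midpoint of $x^\kappa$ and $x^{\kappa-1}$, the value of $\varphi$ is at most $\varphi(x^\kappa)$. It is smaller if $\varphi$ is strictly convex. □

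In contrast, the concave function (1) depends on $b$ only through an additive constant. For every regular AVE, it has $x^\star$ as its unique minimizer already on $S_1$. In this sense, concave minimization cannot be replaced by convex minimization.

## 5 Hardness of certifying the solution

In this last section, we pass from one hierarchy to arbitrary polynomial time deductions. Consider 3-CNF formulas with three distinct variables in each clause. By Håstad's theorem [8], it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least one tenth of the clauses. We call the latter formulas *far from satisfiable*.

The following lemma adapts the operator approach to parallel repetition of Dinur and Steurer [6].

**Lemma 7** *From such a formula one can construct in polynomial time a $4$-separated test system. The system has a satisfying vector if the formula is satisfiable, and it is contractive if the formula is far from satisfiable.*

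*Proof* Discard unused variables. Attach to every clause a common dummy variable $0$, whose value is always $+1$. An *answer* to clause $i$ is one of the seven assignments to its four variables that satisfy the clause and give the dummy the value $+1$. Below, $i$ is a uniformly random clause and $u$ is a uniformly random one of its four variables.

For a function $F(i,a)$ of a clause and an answer, define

$$TF(i)=\sum_aF(i,a),\qquad GF(u,\sigma)=\mathbb E_{i|u}\sum_{a:\,a(u)=\sigma}F(i,a)\qquad(\sigma=\pm1).$$

Their norms are given by $\|TF\|^2=\mathbb E_i\,TF(i)^2$ and $\|GF\|^2=\mathbb E_u\sum_\sigma GF(u,\sigma)^2$.

First, we show that if the formula is far from satisfiable, then

$$\|GF\|\le\gamma\|TF\|\quad\text{for all }F\ge0,\qquad\text{where }\gamma=(1-1/2600)^{1/2}. \tag{14}$$

Normalize so that $\|TF\|=1$, and put $\delta=1-\|GF\|^2$. Since $GF(u,1)+GF(u,-1)=\mathbb E_{i|u}TF(i)$, we have

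$$\delta=\mathbb E_u\operatorname{Var}(TF\mid u)+2\,\mathbb E_u\,GF(u,1)\,GF(u,-1).$$

We may assume that $\delta<1/4$. The dummy variable has probability $1/4$, so $\operatorname{Var}(TF)\le4\delta$.

Assign to each $u$ a value $\sigma(u)$ maximizing $GF(u,\cdot)$, with $\sigma(0)=1$. Then $\mathbb E_u\,GF(u,-\sigma(u))\le\sqrt{\delta/2}$. Let $V$ be the set of clauses violated by this assignment. Every answer to a clause in $V$ disagrees with the assignment on one of the four variables. Hence

$$4\sqrt{\delta/2}\ \ge\ \mathbb E_i\big(TF(i)\,1_V(i)\big)\ \ge\ \tfrac1{10}\,\mathbb E\,TF-\sqrt{\operatorname{Var}(TF)}\ \ge\ \tfrac1{10}\sqrt{1-4\delta}-2\sqrt\delta .$$

It follows that $1-4\delta\le2500\,\delta$, which proves (14).

Fix a constant $r$ with $\gamma^r\le1/10$. Both $G$ and $T$ preserve nonnegativity. We may thus apply (14) to one tensor factor at a time, with the other arguments fixed. This gives

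$$\|G^{\otimes r}F\|\le\tfrac1{10}\|T^{\otimes r}F\|\qquad\text{for all }F\ge0. \tag{15}$$

Next, we define the system. Its tests are the $r$-tuples $\mathbf i$ of clauses. Its coordinates are the pairs $(\mathbf u,U)$, where $\mathbf u$ is an $r$-tuple of variables and $U\subseteq\{1,\dots,r\}$. The scope of $\mathbf i$ consists of the $8^r$ pairs in which each $u_l$ belongs to clause $i_l$. Every tuple $\mathbf a$ of answers gives a word with entries $\prod_{l\in U}a_l(u_l)$.

For distinct $\mathbf a$ and $\mathbf a'$, averaging over $U$ shows that $\langle\mathbf a,\mathbf a'\rangle$ is the probability that $\mathbf a(\mathbf u)=\mathbf a'(\mathbf u)$. This probability is at most $3/4$, so the system is $4$-separated. A satisfying assignment $\sigma$ gives the satisfying vector $\xi_{(\mathbf u,U)}=\prod_{l\in U}\sigma(u_l)$.

Finally, suppose that the formula is far from satisfiable. For a real vector $v$ and $\boldsymbol\sigma\in\{\pm1\}^r$, put

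$$\hat v(\mathbf u,\boldsymbol\sigma)=2^{-r}\sum_Uv_{(\mathbf u,U)}\prod_{l\in U}\sigma_l .$$

Then $\langle\mathbf a,v\rangle=\mathbb E_{\mathbf u|\mathbf i}\,\hat v(\mathbf u,\mathbf a(\mathbf u))$. By Parseval's identity, $\mathbb E_{\mathbf u}\sum_{\boldsymbol\sigma}\hat v^2=\|v\|^2$.

Let $F(\mathbf i,\mathbf a)=t_{\mathbf i}(v)$ at one answer attaining the maximum in $t_{\mathbf i}(v)$, and let $F(\mathbf i,\mathbf a)=0$ at the others. By the Cauchy–Schwarz inequality and (15),

$$\|t(v)\|^2=\mathbb E_{\mathbf i}\sum_{\mathbf a}F(\mathbf i,\mathbf a)|\langle\mathbf a,v\rangle|\le\mathbb E_{\mathbf u}\sum_{\boldsymbol\sigma}(G^{\otimes r}F)\,|\hat v|\le\tfrac1{10}\|t(v)\|\,\|v\| .$$

Hence the system is contractive. □

**Theorem 3** *The following two problems are NP-hard.*

(a) *Given a rational matrix $M$, distinguish the case that $\mathrm{LCP}(M,e)$ has a solution with $z\neq0$ from the case that $M$ is a P-matrix.*

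(b) *Given a rational matrix $A$, put $b=-(A+I)e$, so that $-e$ solves (AVE). Distinguish the case that there is a second solution from the case that $[A-I,A+I]$ is regular.*

*Proof* Let $M=M_4$ for the system of Lemma 7. If the formula is satisfiable, then $\mathrm{LCP}(M,3e)$ has a nonzero solution by Lemma 3. By scaling, so does $\mathrm{LCP}(M,e)$. If the formula is far from satisfiable, then $M$ is a P-matrix by Lemma 2. This proves (a).

For (b), take the AVE associated with $M$ and $q=e/\eta$, where $\eta=1/(1+\|M\|_\infty)$. The solution $z=0$ corresponds to $x=-e$, and Lemma 1 gives the claim. □

**Corollary 2** *Every class of matrices that contains the P-matrices and is contained in the semimonotone matrices is co-NP-hard to recognize.*

*Proof* A matrix in the first case of Theorem 3(a) is not semimonotone. □

By a *sign rule* we mean an algorithm that, given any rational AVE, either gives up or returns one inequality $x_l\le0$ or $x_l\ge0$ satisfied by all solutions. Any method that computes valid bounds on the solution set defines a sign rule. This includes relaxations, cutting planes and bound tightening.

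**Corollary 3** *If some polynomial time sign rule never gives up on a regular AVE, then P = NP.*

*Proof* Let $M$ be an instance of Theorem 3(a), and let $K$ initially contain all indices. Apply the rule to the AVE associated with $(M_{KK},e)$. If it returns $x_l\le0$, delete $l$ from $K$ and repeat while $K$ is nonempty. Otherwise, stop.

Suppose that $M$ is a P-matrix. Then every AVE encountered is regular and has a negative solution. Hence the rule always returns an inequality $x_l\le0$, and $K$ becomes empty.

Suppose instead that $\mathrm{LCP}(M,e)$ has a solution $z\ne0$. As long as $K$ contains the support of $z$, the restriction $z_K$ solves $\mathrm{LCP}(M_{KK},e)$. The corresponding vector $x$ is positive on that support, so no index of the support is ever deleted. The procedure therefore distinguishes the two cases in polynomial time. □

Corollary 3 leaves room for algorithms that use regularity as a promise, and for algorithms that reach a solution without excluding other ones. The concave minimization method of [25] is of the latter kind.

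## References

1. Avis, D., Bremner, D., Tiwary, H.R., Watanabe, O.: Polynomial size linear programs for problems in P. arXiv:1408.0807
2. Brito, G., Dumitriu, I., Harris, K.D.: Spectral gap in random bipartite biregular graphs and applications. Comb. Probab. Comput. **31**, 229–267 (2022)
3. Cottle, R.W., Pang, J.S.: On solving linear complementarity problems as linear programs. Math. Program. Study **7**, 88–107 (1978)
4. Cottle, R.W., Pang, J.S., Stone, R.E.: The Linear Complementarity Problem. Academic Press, Boston (1992)
5. Coxson, G.E.: The P-matrix problem is co-NP-complete. Math. Program. **64**, 173–178 (1994)
6. Dinur, I., Steurer, D.: Analytical approach to parallel repetition. In: Proc. STOC, pp. 624–633 (2014)
7. Grigoriev, D.: Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. Theor. Comput. Sci. **259**, 613–622 (2001)
8. Håstad, J.: Some optimal inapproximability results. J. ACM **48**, 798–859 (2001)
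9. Hladík, M., Moosaei, H., Hashemi, F., Ketabchi, S., Pardalos, P.M.: An overview of absolute value equations: from theory to solution methods and challenges. arXiv:2404.06319
10. Kojima, M., Tunçel, L.: Some fundamental properties of successive convex relaxation methods on LCP and related problems. J. Glob. Optim. **24**, 333–348 (2002)
11. Kothari, P.K., Mehta, R.: Sum-of-squares meets Nash: lower bounds for finding any equilibrium. In: Proc. STOC (2018)
12. Lasserre, J.B.: Global optimization with polynomials and the problem of moments. SIAM J. Optim. **11**, 796–817 (2001)
13. Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems (2026). arXiv:2611.07815
14. Mangasarian, O.L.: Linear complementarity problems solvable by a single linear program. Math. Program. **10**, 263–270 (1976)
15. Mangasarian, O.L.: Absolute value equation solution via concave minimization. Optim. Lett. **1**, 3–8 (2007)
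16. Mangasarian, O.L., Meyer, R.R.: Absolute value equations. Linear Algebra Appl. **419**, 359–367 (2006)
17. Marcinkiewicz, J., Zygmund, A.: Quelques inégalités pour les opérations linéaires. Fund. Math. **32**, 115–121 (1939)
18. Prokopyev, O.: On equivalent reformulations for absolute value equations. Comput. Optim. Appl. **44**, 363–372 (2009)
19. Schoenebeck, G.: Linear level Lasserre lower bounds for certain k-CSPs. In: Proc. FOCS, pp. 593–602 (2008)
20. Sherali, H.D., Krishnamurthy, R.S., Al-Khayyal, F.A.: Enumeration approach for linear complementarity problems based on a reformulation-linearization technique. J. Optim. Theory Appl. **99**, 481–507 (1998)
21. Tanner, R.M.: A recursive approach to low complexity codes. IEEE Trans. Inf. Theory **27**, 533–547 (1981)
22. Tseng, P.: Co-NP-completeness of some matrix classification problems. Math. Program. **88**, 183–192 (2000)
23. Tulsiani, M.: CSP gaps and reductions in the Lasserre hierarchy. In: Proc. STOC, pp. 303–312 (2009)
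24. Wu, S.L., Li, C.X.: The unique solution of the absolute value equations. Appl. Math. Lett. **76**, 195–200 (2018)
25. Zamani, M., Hladík, M.: A new concave minimization algorithm for the absolute value equation solution. Optim. Lett. **15**, 2241–2254 (2021)
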